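# When Bits Cannot Be Hidden: Worst-Case Watermarking Capacity under Unknown Resampling at High Bit Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geometric estimates suggest that a fixed fraction of an image's watermarking capacity survives resizing. These estimates treat one known cover and one known transformation. *What remains when the extractor does not know the cover and the embedder does not know the transformation?* We study schemes that must work for every large single-channel $k$-bit cover at a PSNR of $6.02\,b$ dB, where $0\le b\le k$. For bilinear downscaling by any fixed factors, with an unknown sub-pixel offset, we determine the capacity to within $O(\sqrt k)$ bits per pixel. When the two factors have the form $p/(p+1)$ and product $\alpha$, the capacity is $\max(\alpha k-b,0)+O(\sqrt k)$, whereas the known-cover estimate has leading term $\alpha(k-b)$. For these $\alpha$, the same formula holds against the whole class of smooth warps, rigid or not, that retain a fraction $\alpha$ of the pixels. When $b/k$ exceeds $\alpha$ by a constant, the capacity is exponentially small in $k$. The upper bounds follow from a dimension-free projection inequality for entropy.

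| Extractor knows the cover | Embedder knows the warp | Capacity in bits per pixel |
|---|---|---|
| yes | no | at least $\alpha(k-b)-O(\sqrt k)$ |
| no | yes | at least $\alpha(k-b)-O(\sqrt k)$ |
| no | no | $\max(\alpha k-b,0)\pm O(\sqrt k)$ |

**Table 1: Two unknowns together cost much more than either alone.** The rates are for worst-case covers and smooth bilinear warps that retain a fraction $\alpha=\frac{p_1}{p_1+1}\cdot\frac{p_2}{p_2+1}$ of the pixels, for fixed positive integers $p_1,p_2$.

## 1 Introduction

An invisible watermark is useful for provenance only if it survives the ordinary handling of an image. Much of that handling is resampling: images are resized, rotated and corrected for perspective. The embedder cannot know which resampling will occur, and the extractor usually has no copy of the original.

Petrov et al. (2025) asked how many bits can survive such operations, and called for a capacity theory of affine and non-rigid warps. They estimated the number of distinct outputs that a fixed linear map, followed by rounding, produces from a PSNR ball around a gray image. Separately, they estimated the cost of not knowing the cover. Neither effect came close to explaining the small payloads of current models.

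A blind scheme faces both difficulties at once. Downscaling mixes neighbouring pixels, and the mixture changes with the sub-pixel position of the sampling grid. An embedder can compensate for one mixture of the cover, but it may be unable to compensate for all of them.

> **How many bits can be hidden when the cover and the warp are both unknown?**

We work with worst-case covers of bit depth $k$ in the limit of high resolution, and write $b\approx\mathrm{PSNR}/6.02$. Our findings are as follows.

i. Against all smooth bilinear warps that retain a fraction $\alpha$ of the pixels, one can embed $\alpha k-b-O(\sqrt k)$ bits per pixel (bpp), with no key and no errors.

ii. For bilinear downscaling by any fixed factors with an unknown offset, we determine the capacity to within $O(\sqrt k)$ bpp. It is exponentially small in $k$ once $b/k$ exceeds an explicit threshold by a constant.

iii. The rate in (i) is optimal to within $O(\sqrt k)$ when $\alpha=\frac{p_1}{p_1+1}\cdot\frac{p_2}{p_2+1}$. For downscaling by one half, the formula also persists under a broad class of finite anti-aliasing filters.

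> **At high bit depth, one unknown sub-pixel shift, common to the whole image, can remove almost all of the worst-case capacity.**

## 2 Related work

**Capacity of watermarking.** Gel'fand and Pinsker (1980) and Costa (1983) studied channels whose state is known to the encoder. In Costa's Gaussian model an unknown cover costs nothing. Chen and Wornell (2001) and Moulin and O'Sullivan (2003) developed these ideas for watermarking. Merhav (2005) and Topak et al. (2005) considered geometric attacks, and in the model of Topak et al. they do not lower the maximal rate. Recent studies of capacity under transformations examine particular learned systems (Gesny and Giboulot, 2026; Bistroń and Piotrowski, 2026). We use the image model of Petrov et al. (2025).

**Writing on dirty paper over an uncertain channel.** Our problem is a compound Gel'fand–Pinsker problem. Our keyed construction is low-bit modulation (see Chen and Wornell, 2001). Its rate has the form of the standard lower bound (Mitran et al., 2006; Piantanida and Shamai, 2010), which is not tight in general (Nair et al., 2010). Upper bounds for uncertain additive interference were given by Khisti et al. (2007), Grover and Sahai (2007), Kao and Sabharwal (2013), and Rini and Shamai (2017).

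The closest collapse theorem is that of Davoodi and Jafar (2014) for broadcast channels. It requires the channel coefficients to have a bounded joint density across channel uses. Here every coefficient is a function of the same two numbers, so that hypothesis fails. For finitely many constant channel states, the analogous collapse is false (Gou et al., 2009).

**The need for a dimension-free projection inequality.** Marstrand's theorem (1954) and its entropy versions (e.g., Orponen, 2015) say that typical projections of a planar measure are large. We need such a statement for a one-parameter family in arbitrarily high dimension, with a controlled loss per coordinate. Our starting point is the submodularity of the entropy of sums (Kaimanovich and Vershik, 1983; Madiman, 2008). Submodularity across anisotropic scales also appears, in fixed dimension, in the multislicing method of Bénard and He (2024). We combine it with a version of the harmonic map heat flow (Eells and Sampson, 1964) on covariance matrices. To our knowledge, the resulting inequality and the matching capacity bounds are new.

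## 3 Bounds on blind watermarking capacity

We define capacity in Section 3.1 and give constructions in Section 3.2. Sections 3.3–3.5 give matching upper bounds. Proofs are in the appendices.

### 3.1 Images, warps and capacity

An image is an $n\times n$ array with entries in $\{0,\dots,\rho\}$, where $\rho=2^k-1$. Put $N=n^2$. Logarithms are binary, and $z_+=\max(z,0)$. A watermarked image $\tilde x$ has PSNR at least $\tau$ relative to the cover $x$ when

$$\|\tilde x-x\|_2\le\rho\,n\,2^{-b},\qquad b=\frac{\tau}{20\log_{10}2}.$$

We assume $0\le b\le k$ throughout.

A *warp* $\mu$ assigns a sample point in $[0,n-1]^2$ to each index $j$ of an $n_1\times n_2$ grid, where $n_1,n_2\le n$. The matrix $M_\mu$ evaluates the bilinear interpolant of an image at these points. The extractor receives $Q[M_\mu\tilde x]$, where $Q$ rounds to the nearest integer.

The embedder and extractor may share a random key. The embedder sees the cover and the message, and must always meet the PSNR constraint. A scheme has error at most $\delta$ against a family $\mathcal F$ if, for every cover and message, the message is recovered under all transformations in $\mathcal F$ with probability at least $1-\delta$ over the key. The capacity $\operatorname{cap}(\mathcal F)$ is the supremum of the rates, in bits per cover pixel, achievable with $\delta\to0$ as $n\to\infty$, with $k$ and $b$ fixed.

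**Smooth warps.** Define the number of *retained pixels* by

$$\operatorname{ret}(\mu)=\min_{0\le u<1}\#\{\lfloor\mu(j)+(u,u)\rfloor: j\}.$$

This counts the distinct pixels that nearest-neighbour sampling would read, for the least favourable rounding threshold.

Fix $\Lambda\ge6$. The class $\mathcal W_\alpha$ consists of the warps $\mu(j)=n\psi(j/n)$, clamped to $[0,n-1]^2$, such that:

- the components of $\psi:[0,1]^2\to\mathbb R^2$ and their derivatives up to order two are bounded by $\Lambda$;
- $\operatorname{ret}(\mu)\ge\alpha n^2-\Lambda n$.

It contains all crops, rotations, perspective maps and non-rigid warps that meet these two conditions.

**Resizing.** For $0<\gamma_1,\gamma_2<1$, the family $\mathcal R_{\gamma_1,\gamma_2}$ consists of the warps

$$\mu_t(j)=(t_1+j_1/\gamma_1,\ t_2+j_2/\gamma_2),\qquad 0\le j_i<\lfloor\gamma_i(n-2)\rfloor.$$

Only the offset $t\in[0,1]^2$ is unknown.

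Positive constants $c,C$ may change from line to line. They may depend on the resizing factors or the filter, but never on $n$, $k$ or $b$.

### 3.2 Achievable rates under smooth warps

> **Bound 1 (One unknown).** If the extractor knows the cover, or the embedder knows the warp, then $\alpha(k-b)-C\sqrt k$ bpp are achievable against $\mathcal W_\alpha$.
>
> **Bound validity:** Every $0<\alpha\le1$. The constant is absolute.

For a resize, $\alpha(k-b)$ is also the leading term of the singular-value estimate of Petrov et al. Each surviving sample carries the $k-b$ bits that the embedder may change.

With both unknowns, we let the extractor search over the $b$ leading bits of every cover pixel. The output contains about $\alpha k$ bits per cover pixel, and the search uses up $b$ of them.

> **Bound 2 (Two unknowns, construction).**
> $$\operatorname{cap}(\mathcal W_\alpha)\ge\alpha k-b-C\sqrt k .$$
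> This rate is achievable with no key and zero error.
>
> **Bound validity:** Every $0<\alpha\le1$. The constant is absolute.

### 3.3 Capacity under resizing

Given $\gamma\in(0,1)$, choose the integer $p\ge0$ with $\frac p{p+1}\le\gamma<\frac{p+1}{p+2}$. Let $\Theta_\gamma$ be the random variable with values in $\{\frac p{p+1},\frac{p+1}{p+2}\}$ and mean $\gamma$. Let $\theta^*_\gamma$ be the largest value it takes with positive probability. The following is our main result.

> **Bound 3 (Resizing with an unknown offset).** With $\Theta_{\gamma_1}$ and $\Theta'_{\gamma_2}$ independent variables of this kind,
> $$\Big|\operatorname{cap}(\mathcal R_{\gamma_1,\gamma_2})-\mathbb E\big(k\,\Theta_{\gamma_1}\Theta'_{\gamma_2}-b\big)_+\Big|\le C\sqrt k.\tag{1}$$
> If $\Delta=b-k\,\theta^*_{\gamma_1}\theta^*_{\gamma_2}\ge0$, then
> $$\operatorname{cap}(\mathcal R_{\gamma_1,\gamma_2})\le C\sqrt k\;2^{-c\Delta^2/k}.\tag{2}$$
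> **Bound validity:** Any fixed $0<\gamma_1,\gamma_2<1$. The upper bounds hold even if the extractor is told the offset.

For example, resize both sides to 75% and take $b=3k/4$. With one unknown, at least $9k/64-C\sqrt k$ bpp are available. With both, at most $C2^{-ck}$ bpp are.

### 3.4 From resizing to all smooth warps

If $\gamma_i=p_i/(p_i+1)$, then $\Theta_{\gamma_i}=\gamma_i$. This includes resizing to 50%, 75%, 80%, 90% and 95%. For such factors $\mathcal R_{\gamma_1,\gamma_2}\subset\mathcal W_{\gamma_1\gamma_2}$, so Bounds 2 and 3 match.

> **Bound 4 (All smooth warps).**
> $$\big|\operatorname{cap}(\mathcal W_\alpha)-(\alpha k-b)_+\big|\le C\sqrt k .$$
> For $b\ge\alpha k$, the capacity is at most $C\sqrt k\,2^{-c(b-\alpha k)^2/k}$.
>
> **Bound validity:** $\alpha=\frac{p_1}{p_1+1}\cdot\frac{p_2}{p_2+1}$ for fixed positive integers $p_1,p_2$.

> **For these $\alpha$, and to leading order, the entire class of smooth warps costs no more than one resize with an unknown offset.**

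### 3.5 Adding an anti-aliasing filter

Resizers often filter before they sample. For even $n$ and cyclic indices, let

$$(H_tx)_j=\sum_{i=0}^{\ell}\phi_i(t)\,x_{2j+i},\qquad 0\le j<n/2,$$

where $t$ ranges over a compact interval. Let $\mathcal H$ consist of the maps $x\mapsto Q[(H_{t_1}\otimes H_{t_2})x]$, without clipping.

> **Bound 5 (Filtered downscaling by one half).**
> $$\big|\operatorname{cap}(\mathcal H)-(k/4-b)_+\big|\le C\sqrt k .$$
> **Bound validity:** The taps $\phi_i$ are fixed smooth functions, $\phi_0$ has no zero, and $\phi_1/\phi_0$ is not constant.

Examples, with $t\in[0,\frac12]$, are the area filter $(1-t,1,t)/2$ and the triangle filter $(1-t,2-t,1+t,t)/4$.

## 4 An unknown offset acts like Gaussian noise

The idea behind the upper bounds can be seen in a single sample $(1-t)x_0+tx_1$. This sample is blind to the direction $(t,t-1)$. Informally, it reveals no more than the pair $(x_0,x_1)$ would after adding noise of amplitude $2^k$ in that direction and amplitude $1$ across it.

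We show that, on average over $t$, this thin noise is about as harmful as round noise of the same volume, which has amplitude $2^{k/2}$. A watermark of amplitude $2^{k-b}$ is lost in such noise when $b>k/2$. The difficulty is to prove this for arbitrarily many dependent pixel pairs that share one value of $t$.

Call a continuous function $F$ on positive definite $N\times N$ matrices *admissible* if $F+\frac12\log\det$ is bounded and, for all $A,B\succeq0$,

$$F(\Sigma+A)\le F(\Sigma),\qquad F(\Sigma+A+B)+F(\Sigma)\ge F(\Sigma+A)+F(\Sigma+B).\tag{3}$$

Our example is a constant minus the differential entropy $h(X+Z_\Sigma\mid V)$. Here $X$ takes finitely many values, and $Z_\Sigma\sim\mathcal N(0,\Sigma)$ is independent of $(X,V)$. With $Y=X+Z_\Sigma$ and independent noises, the second inequality in (3) is the data-processing inequality

$$I(Z_A;Y+Z_A+Z_B\mid V)\le I(Z_A;Y+Z_A\mid V).$$

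For $0<\kappa\le1$, define the average over smaller noise levels

$$F_\kappa(\Sigma)=\kappa\int_0^1F(\lambda\Sigma)\,\lambda^{\kappa-1}\,d\lambda\ \ge\ F(\Sigma).$$

Let $d\ge1$, and split $\mathbb R^N$ orthogonally into *chains* $E_0\oplus\dots\oplus E_p$, where $p\le d$ may vary between chains. In each chain, let $L$ map $E_{i-1}$ isometrically onto $E_i$ and vanish on $E_p$. A *frame of order $d$* is a smooth map $g:[-1,1]\to GL_N(\mathbb R)$ with

$$g'=g(L+U),\qquad U(t)E_i\subset E_0\oplus\dots\oplus E_i,\qquad\|U\|,\|U'\|\le1.$$

The basic example has columns $v,v',\dots,v^{(p)}$, where $v$ is a polynomial curve of degree $p$ that spans $\mathbb R^{p+1}$.

**Theorem 1 (Dimension-free projection inequality).** *There is a constant $C_d$, depending only on $d$, with the following property. Let $g$ be a frame of order $d$ and let $R\ge1$. In each chain, let $A$ act on $E_i$ as a scalar $a_i>0$, with $1\le a_{i-1}/a_i\le R$. Let $\bar A$ act on that chain as $(a_0\cdots a_p)^{1/(p+1)}$.*

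*Let $F$ be admissible, and nonnegative whenever $\|\Sigma\|\le C_d\|A\|\max_t\|g(t)\|^2$. Let $T$ have density $\frac\pi4\cos\frac{\pi t}2$ on $[-1,1]$. Then for all $0<s,\kappa\le1$,*

$$\mathbb E\,F_\kappa\big(g(T)Ag(T)^\top\big)\le e^{3s}\,\mathbb E\,F_\kappa\big(C_d^{-1}s^dR^{-C_d\kappa}\,g(T)\bar Ag(T)^\top\big).$$

Appendix C proves the theorem. Appendix D applies it once for each image axis.

## 5 Discussion

**Why does the unknown cover matter here?** In Costa's model the embedder knows how the cover will appear at the extractor. Under downscaling, that depends on the offset. Bound 4 shows that, in its range, no scheme does substantially better than paying for the leading $b$ bits of every cover pixel.

**Implications for capacity estimates.** Petrov et al. charge for an unknown cover by counting perceptually distinct images. In Bound 4 the charge is also a count of covers, but taken at the amplitude of the watermark, where there are about $2^{bN}$ of them. Our bounds do not contradict their counts for a fixed cover and a fixed map. They show that those counts cannot be turned into a guarantee for all covers and all offsets.

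**Limitations.** The constants are not evaluated, so we make no numerical claim for $k=8$. The upper bounds use noise-like covers, and natural images may allow much higher rates. Our constructions use exhaustive search. For values of $\alpha$ outside Bound 4, we do not determine $\operatorname{cap}(\mathcal W_\alpha)$ at every PSNR. We also do not determine the capacity under rotations alone.

## Appendix A. The blocks of a resize

Consider one axis, with samples $t+j/\gamma$. Each cell $[i,i+1)$ contains at most one sample. Join pixels $i$ and $i+1$ if it contains one, and call the connected components *blocks*. A block of $l+1$ pixels carries $l$ samples, which depend only on that block. Give each of its pixels the *ratio* $\theta=l/(l+1)$.

**Lemma 1.** *Every ratio is at most $\theta^*_\gamma$. The distribution of the $n$ ratios is within $O(1/n)$ of that of $\Theta_\gamma$ in total variation, uniformly in $t$.*

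*Proof.* First let $j$ range over $\mathbb Z$. Any $l$ consecutive cells include $\lfloor l(1-\gamma)\rfloor$ or $\lceil l(1-\gamma)\rceil$ empty cells. Since $\frac1{p+2}<1-\gamma\le\frac1{p+1}$, consecutive empty cells are $p+1$ or $p+2$ apart. They are always $p+1$ apart if $\gamma=\frac p{p+1}$. These distances are the block sizes.

Restricting to the image changes only $O(1)$ ratios and can only lower them. Finally, the ratios sum to the number of samples, $\gamma n+O(1)$, which determines their frequencies. ∎

## Appendix B. Proofs of the lower bounds

### B.1 Counting images with a given output

**Lemma 2.** *Let $\mu$ be a list of at most $N$ samples whose weights are supported on a pixel set $\Omega$, with $\operatorname{ret}(\mu)\ge r$. For every integer $0\le l\le k$ and every real vector $y$,*

$$\#\{x\in\{0,\dots,2^l-1\}^\Omega:\|M_\mu x-y\|_\infty\le2\}\le K\,2^{l(|\Omega|-r)},\qquad K=2^{CN\sqrt k},\tag{4}$$

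*where $C$ is absolute.*

*Proof.* Put $J=\lceil\sqrt k\rceil$. For a coordinate $\xi$ of a sample, write $f=\lceil\xi\rceil-\xi$. The intervals $(u/10,10u]$, for $u=100^{-1},\dots,100^{-J}$, are disjoint. So for one such $u$, at most $2N/J$ samples have a coordinate with $f\in(u/10,10u]$. Discard them.

From the remaining samples, select $r'\ge r-2N/J$ with distinct *pivots* $\lfloor\mu(j)+(u,u)\rfloor$. Let $S$ be the square submatrix of these samples and pivots, with rows indexed by their pivots.

The bilinear weights are products of one-dimensional weights. In each coordinate there are two cases.

- If $f\le u/10$, the pivot has weight $1-f$ and its lower neighbour has weight $f$.
- If $f>10u$, the pivot has weight $f$ and its upper neighbour has weight $1-f$.

Multiply the entry $S_{vv'}$ by $u^{v_1'+v_2'-v_1-v_2}$. This is a diagonal conjugation, so it preserves the determinant. In both cases the neighbour's weight becomes at most $1/9$ of the pivot's. The off-diagonal entries of each row therefore sum to at most $(10/9)^2-1<1/2$ times its diagonal entry. That entry is at least $u^2$. Gershgorin's theorem, applied after normalising the rows, gives $|\det S|\ge(u^2/2)^{r'}$.

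Now fix the non-pivot pixels. The original matrix $S$ has nonnegative entries and row sums at most $1$. It therefore maps the disjoint unit cubes around the solutions into one cube of side $5$. Hence there are at most $5^{r'}/|\det S|\le2^{CNJ}$ solutions. The non-pivot pixels have $2^{l(|\Omega|-r')}$ possible values, and $l(r-r')\le2N\sqrt k$. ∎

### B.2 Discretising the transformations

For fixed $k$, each of our families has a subset $\mathcal N$, with $\log|\mathcal N|=o(N)$, such that every matrix $M$ in the family has a representative $\bar M\in\mathcal N$ satisfying

$$\|Q[Mx]-\bar Mx\|_\infty\le1\quad\text{for all images }x.\tag{5}$$

For $\mathcal R_{\gamma_1,\gamma_2}$ and $\mathcal H$, a fine grid of offsets suffices.

For $\mathcal W_\alpha$, the interpolant is $\rho$-Lipschitz in each coordinate, so it suffices to approximate $\psi$ to within $1/(4n\rho)$. By the bound on second derivatives, $\psi$ is determined to this accuracy by its values at $O(n\rho)$ grid points, each given to $O(\log(n\rho))$ bits. Choose one member of the family for each description and output size that occurs.

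Below, two matrices are compared only when their output sizes agree.

### B.3 Overwriting the low bits

Put $q=2^{k-\lceil b\rceil}$ and $z=\lfloor x/q\rfloor$. Every image $qz+e$ with $e\in\{0,\dots,q-1\}^N$ meets the PSNR constraint, because $q-1\le\rho2^{-b}$.

**Lemma 3.** *Suppose each matrix in $\mathcal N$ has a set of rows, supported on some $\Omega$, that satisfies (4) for $l=k$ and some $r$ with $kr-b|\Omega|\ge\nu N-o(N)$. Then the capacity is at least $\nu-C\sqrt k$.*

*Proof.* The key assigns an independent uniform vector $e_w$ to each message $w$. Embed $\tilde x=qz+e_w$. The extractor accepts $w'$ if the received output is within sup-distance $1$ of $M'(qz'+e_{w'})$ for some $M'\in\mathcal N$ and some array $z'$ of leading bits. By (5), it accepts $w$.

If it accepts $w'\ne w$ under any transformation, then

$$\|M'(qz'+e_{w'})-\bar M\tilde x\|_\infty\le2$$

for some $z'$ and some $M',\bar M\in\mathcal N$. Fix $w'$, $M'$ and $\bar M$, and use the rows of $M'$ given by the hypothesis. Since $e_{w'}$ is independent of $\tilde x$, this event has probability at most

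$$K2^{k(|\Omega|-r)}q^{-|\Omega|}=K2^{\lceil b\rceil|\Omega|-kr}.$$

A union bound completes the proof. ∎

**Lower bound in Bound 3.** Let $\Omega$ be the union of the products of blocks whose ratios satisfy $k\theta\theta'>b$, and use the samples they carry. These samples have distinct pivots for every $u$, since their spacing exceeds $1$. Thus

$$kr-b|\Omega|=\sum_{i,j}(k\theta_i\theta'_j-b)_+ .$$

Lemmas 1–3 give the claim.

**Lower bound in Bound 5.** Use the $r=N/4-O(n)$ outputs that do not wrap around the boundary, and give output $j$ the pivot $2j$. The resulting submatrix is triangular, with diagonal entries $\phi_0(t_1)\phi_0(t_2)$ and bounded absolute row sums. The volume argument in Lemma 2 gives (4) with $|\Omega|=N$. Now apply Lemma 3.

**Proof of Bound 1.** Take $|\Omega|=N$ and $r=\alpha N-\Lambda n$. If the extractor knows the cover, it tests only $z'=z$. By (4) with $2^l=q$, the probability in Lemma 3 improves to $Kq^{-r}$.

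If the embedder knows the warp, the same count shows that the images $qz+e$ produce at least $q^r/K$ distinct outputs. Let the key label every possible output independently and uniformly with one of $\lfloor q^r/(Kn)\rfloor$ messages. The embedder can reach an output with the desired label except with probability at most $\exp(-n)$. ∎

**Proof of Bound 2.** Use the same $r$, and let there be $\mathcal M$ messages. Choose a vector $e_{z,w}$ for each pair $(z,w)$ in turn, so that

$$\|M(qz+e_{z,w})-M'(qz'+e_{z',w'})\|_\infty>2$$

for all earlier pairs $(z',w')$ and all $M,M'\in\mathcal N$. By (5), distinct codewords then never give the same output.

The rows of $M$ and $M'$ are convex combinations, so a violation forces $\|Mz-M'z'\|_\infty\le(q+1)/q\le2$. For given $M$ and $M'$, Lemma 2 leaves at most $K2^{\lceil b\rceil(N-r)}$ such values of $z'$. Each corresponding codeword excludes at most $Kq^{N-r}$ choices of $e_{z,w}$. A choice therefore remains whenever

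$$|\mathcal N|^2\,\mathcal M\,K^2\,2^{k(N-r)}<q^N.$$

This allows the stated rate. ∎

## Appendix C. Proof of Theorem 1

We may assume that $F$ and $F_\kappa$ are smooth. Indeed, average $F(S\Sigma S^\top)$ over a smooth probability density for $S\in GL_N(\mathbb R)$ supported near the identity. This preserves admissibility, commutes with $F\mapsto F_\kappa$, and makes both functions smooth. The averages converge locally uniformly as the support shrinks. Enlarging $C_d$ accounts for the small change in the region of nonnegativity.

### C.1 A differential inequality

**Lemma 4.** *At any $\Sigma\succ0$, and for any symmetric $H$,*

$$d^2F_\kappa[H,H]\le-(1+\kappa)\,dF_\kappa[H\Sigma^{-1}H].$$

*Proof.* Both $F$ and $F_\kappa$ satisfy (3). Hence their first derivatives are nonpositive in positive semidefinite directions, and their second derivatives are nonnegative on pairs of such directions.

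By simultaneous diagonalisation, write $\Sigma=\sum_iS_i$ and $H=\sum_i\lambda_iS_i$, with $S_i\succeq0$ and $H\Sigma^{-1}H=\sum_i\lambda_i^2S_i$. The numbers $c_{ij}=d^2F_\kappa[S_i,S_j]$ are symmetric and nonnegative. Therefore

$$d^2F_\kappa[H,H]=\sum_{i,j}\lambda_i\lambda_jc_{ij}\le\sum_{i,j}\lambda_i^2c_{ij}=d^2F_\kappa[H\Sigma^{-1}H,\Sigma].$$

Next, differentiate

$$F_\kappa(a\Sigma)=\kappa a^{-\kappa}\int_0^aF(\lambda\Sigma)\lambda^{\kappa-1}d\lambda$$

at $a=1$. This gives $dF_\kappa[\Sigma]=\kappa(F-F_\kappa)$. Differentiating that identity in a direction $S\succeq0$ gives

$$d^2F_\kappa[S,\Sigma]=\kappa\,dF[S]-(1+\kappa)\,dF_\kappa[S]\le-(1+\kappa)\,dF_\kappa[S].$$

Take $S=H\Sigma^{-1}H$. ∎

Suppose a family of covariances $\Sigma(t,s)$ satisfies

$$\partial_s\Sigma\preceq\partial_t^2\Sigma-(1+\kappa)(\partial_t\Sigma)\Sigma^{-1}(\partial_t\Sigma).\tag{6}$$

By Lemma 4 and monotonicity, $u(t,s)=F_\kappa(\Sigma(t,s))$ then satisfies $\partial_su\ge\partial_t^2u$. We now construct such a family.

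### C.2 A flow that equalises each chain

In each chain put $r_i=a_{i-1}/a_i$ for $1\le i\le p$, and $r_0=r_{p+1}=0$. Starting from $A(0)=A$, evolve

$$\dot a_i=(r_i-r_{i+1})\,a_i .$$

The product $a_0\cdots a_p$ is conserved, and $\dot r_i=r_i(r_{i-1}-2r_i+r_{i+1})$.

The sequence $\omega_i=i(p+1-i)$ vanishes at $0$ and $p+1$ and has second difference $-2$. It satisfies $1\le\omega_i\le d^2$ for $1\le i\le p$. Put $q_i=r_i/\omega_i$. At an index where $q_i$ is largest, $\dot q_i\le-2q_i^2$. At an index where it is smallest, $\dot q_i\ge-2q_i^2$.

Initially $d^{-2}\le q_i\le R$, so $(2s+d^2)^{-1}\le q_i(s)\le(2s+1/R)^{-1}$. The solution therefore exists on $[0,1]$, and

$$\frac1{2+d^2}\le r_i(s)\le\frac{d^2}{s+1/R}\qquad(1\le i\le p).\tag{7}$$

Since $a_0$ does not increase and the product is conserved, (7) gives

$$\Big(\frac s{2+d^2}\Big)^d\bar A\ \preceq\ A(s)\ \preceq\ (2+d^2)^d\|A\|\,I.\tag{8}$$

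### C.3 Completing the proof

Constants in this subsection depend only on $d$. Put $\Gamma=g(t)A(s)^{1/2}$ and $\Sigma=\chi(s)\Gamma\Gamma^\top$, where the scalar $\chi$ will be chosen below. Then $\partial_t\Gamma=\Gamma B$, where $B=\tilde L+\tilde U$ and

$$\tilde L=A(s)^{-1/2}LA(s)^{1/2},\qquad\tilde U=A(s)^{-1/2}UA(s)^{1/2}.$$

Since $U$ is block upper triangular, the lower bound in (7) gives $\|\tilde U\|,\|\partial_t\tilde U\|\le C$. The map $\tilde L$ sends $E_{i-1}$ to $E_i$ with factor $\sqrt{r_i}$. Hence

$$\tilde L\tilde L^\top-\tilde L^\top\tilde L=A(s)^{-1}\dot A(s),\qquad\|\tilde L\|\le\ell(s):=d\,(s+1/R)^{-1/2}.$$

Direct differentiation shows that the right side of (6) equals

$$\chi\,\Gamma\Big[BB^\top-B^\top B+\partial_t(B+B^\top)-\kappa(B+B^\top)^2\Big]\Gamma^\top.$$

The bracket is at least $A(s)^{-1}\dot A(s)-C(\kappa\ell^2+\ell+1)I$. The left side of (6) equals

$$\chi\,\Gamma\big[A(s)^{-1}\dot A(s)+(\dot\chi/\chi)I\big]\Gamma^\top.$$

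So (6) holds with

$$\chi(s)=\exp\Big(-C\int_0^s(\kappa\ell^2+\ell+1)\Big).$$

For $s\le1$, this function satisfies $cR^{-C\kappa}\le\chi\le1$.

By (8) and the hypothesis on $F$, we have $u\ge0$. Let $\varphi(t)=\frac\pi4\cos\frac{\pi t}2$ and $m(s)=\int_{-1}^1u\varphi\,dt$. Two integrations by parts give

$$m'\ge\int_{-1}^1(\partial_t^2u)\,\varphi\,dt=\frac{\pi^2}8\big(u(1,s)+u(-1,s)\big)-\frac{\pi^2}4m\ge-3m.$$

Thus $m(0)\le e^{3s}m(s)$. The theorem follows from the lower bounds on $A(s)$ and $\chi(s)$, since $F_\kappa$ is nonincreasing. ∎

## Appendix D. Proofs of the upper bounds

Capacity is at most $k$, so we may assume that $k$ exceeds any fixed constant. Fix $\kappa\in[k^{-1/2},1]$ and put

$$\eta=2^{-\kappa k}\le2^{-\sqrt k}.$$

Any fixed polynomial in $k$ is then at most $\eta^{-1/2}$ for large $k$. No constant below depends on $\kappa$.

### D.1 A random cover

Let $G\sim\mathcal N(0,\sigma^2I_N)$ with $\sigma=2^k/k$. Obtain the cover by rounding and clipping $\frac\rho2\mathbf 1+G$. For large $k$, this causes mean squared error at most $1$ per pixel.

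Fix a scheme with $\mathcal M$ messages and error $\delta$. Let $V$ consist of the key and a uniform message, and put $X=\tilde x-\frac\rho2\mathbf 1$. Then $V$ is independent of $G$, and

$$\mathbb E\|X-G\|^2\le NP,\qquad P=4^{k-b+1}.$$

Let $T=(T_1,T_2)$ have independent coordinates with density $\varphi$, independent of everything above. The offset will be a function of $T$. If $Y$ is the received image, Fano's inequality gives

$$(1-\delta)\log\mathcal M\le1+I(V;Y\mid T).\tag{9}$$

This holds even if the extractor knows $T$.

Put $\bar\sigma=(1+\eta)\sigma+\sqrt P$, and define the admissible function

$$F(\Sigma)=\tfrac N2\log(2\pi e\bar\sigma^2)-h(X+Z_\Sigma\mid V).$$

The Gaussian maximum-entropy bound gives

$$F(\Sigma)\ge I(V;X+Z_\Sigma)\ge0\qquad\text{if }\|\Sigma\|\le\eta^2\sigma^2.\tag{10}$$

In the other direction, data processing gives

$$
\begin{aligned}
h(X+Z_\Sigma\mid V)-h(Z_\Sigma)&=I(X;X+Z_\Sigma\mid V)\\
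&\ge I(G;X+Z_\Sigma\mid V)\\
&\ge h(G)-h(X-G+Z_\Sigma).
\end{aligned}
$$

Let $\Sigma$ have eigenvalues $v_i$ in an orthonormal basis. Let $\pi_iP$ be the second moments of $X-G$ in that basis, so that $\sum_i\pi_i\le N$. Bounding the last entropy coordinate by coordinate yields

$$F(\Sigma)\le N\log(1+\eta+2k2^{-b})+\tfrac12\sum_i\log(1+\pi_iP/v_i).\tag{11}$$

### D.2 Applying Theorem 1 on both axes

Call a family of linear maps $M(\xi)$ with domain $\mathbb R^n$, for $|\xi|\le1$, *regular* if $\|M(\xi)\|\le C$ and there is a frame $g$ on $\mathbb R^n$, of order at most $C$, with two properties.

- It maps each chain to itself, and $\|g(\xi)^{\pm1}\|\le\eta^{-C}$.
- Each chain either satisfies $M(\xi)g(\xi)E_0=0$ for all $\xi$, or has $p=0$ and is declared *exempt*.

Choose an orthonormal basis adapted to the spaces $E_i$. Call a basis vector *null* if it lies in $E_0$ of a non-exempt chain. Give each basis vector the ratio $\theta=p/(p+1)$ of its chain, or $\theta=1$ if the chain is exempt.

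**Lemma 5.** *Let $M_1,M_2$ be regular, with ratios $\theta_i$ and $\theta_j'$. Put*

$$Y'=(M_1(T_1)\otimes M_2(T_2))X+\eta^5Z,$$

*where $Z$ is an independent standard Gaussian vector. Then*

$$I(V;Y'\mid T)\le e^{6\eta}F_\kappa(\Sigma_*),$$

*where $\Sigma_*$ is diagonal in the product basis, with entries $v_{ij}=\eta^C4^{k(1-\theta_i\theta_j')}$.*

*Proof.* Write $M=M_1\otimes M_2$ and $g=g_1\otimes g_2$. Let $A$ be diagonal in the product basis. Its $(i,j)$ entry is $\beta4^k$ if either basis vector is null, and $\beta$ otherwise. Here $\beta=\eta^{C_1}$, and $C_1$ is large enough that

$$\beta\|Mg\|^2\le\eta^{10},\qquad C_d\,\beta4^k\|g\|^2\le\eta^2\sigma^2$$

for all parameter values.

The map $Mg$ annihilates every basis vector with entry $\beta4^k$. Hence $\Sigma_T=gAg^\top$ satisfies $M\Sigma_TM^\top\preceq\eta^{10}I$. Given $T$, we can therefore simulate $Y'$ from $X+Z_{\Sigma_T}$ by applying $M$ and adding independent noise. By (10),

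$$I(V;Y'\mid T)\le\mathbb E\,F_\kappa(\Sigma_T).$$

Fix $T_2$. As a function of its first parameter, $g$ is a frame with one chain for each chain of $g_1$ and each index $j$. Apply Theorem 1 with $R=4^k$ and $s=\eta$. Since $R^{-\kappa}=\eta^2$, the scalar factor in the theorem is at least $\eta^C$. Apart from this common factor, the new entries are $\beta4^k$ when $j$ is null, and $\beta4^{k(1-\theta_i)}$ otherwise.

Now fix $T_1$ and apply the theorem in the second parameter. Apart from a common factor of at least $\eta^C$, the entries become $4^{k(1-\theta_i\theta'_j)}$. They are constant on each product of chains. The map $g$ preserves these products, and $gg^\top\succeq\eta^CI$. Monotonicity of $F_\kappa$ completes the proof. ∎

We evaluate this bound in two ways. Both use

$$P/v_{ij}\le\eta^{-C}4^{k\theta_i\theta'_j-b}.\tag{12}$$

**At any PSNR.** Take $\kappa=k^{-1/2}$. For $y,\pi\ge0$ and $0<\lambda\le1$,

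$$\log(1+\pi y/\lambda)\le\log(1+y)+\log(1+\pi)+\log(1/\lambda).$$

The last term has mean $(\log e)/\kappa$ under the density $\kappa\lambda^{\kappa-1}$. Also $\log(1/\eta)=\sqrt k$ and $\sum\log(1+\pi_{ij})\le N$. Thus (11), (12) and Lemma 5 give

$$I(V;Y'\mid T)\le\sum_{i,j}(k\theta_i\theta'_j-b)_++CN\sqrt k.\tag{13}$$

**Above the threshold.** Suppose $k\theta_i\theta'_j-b\le-\Delta$ for all $i,j$, where $\Delta\ge\sqrt k/c_0$ and $c_0\le1$ is a small constant. Take $\kappa=c_0\Delta/k$, so that $\eta=2^{-c_0\Delta}$. For small enough $c_0$, (12) gives $P/v_{ij}\le2^{-\Delta}$.

Use $\ln(1+y)\le\frac2\kappa y^{\kappa/2}$, together with $\kappa\int_0^1\lambda^{\kappa/2-1}d\lambda=2$ and $\sum\pi_{ij}^{\kappa/2}\le N$. Since $\Delta\le b\le k$, we obtain

$$I(V;Y'\mid T)\le CN\big(k\eta+\kappa^{-1}2^{-\kappa\Delta/2}\big)\le CN\sqrt k\,2^{-c_0\Delta^2/(2k)}.\tag{14}$$

### D.3 Bilinear resizing

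**Choosing the offsets.** On each axis, averaging gives $t^0\in[\eta,1-\eta]$ such that at most $4\eta n$ of the samples $t^0+j/\gamma$ are within $\eta$ of an integer. Use the offset $t^0+\eta T_i$ on axis $i$, and set those samples aside. In two dimensions this removes at most $8\eta N$ outputs, which carry at most $8\eta Nk$ bits.

Every remaining sample stays in one cell as $T$ varies. Form blocks from the remaining samples. Their ratios are no larger than those in Lemma 1, because removing samples only splits blocks.

**Regularity.** Consider a block with pixels $0,\dots,p$. Its samples are $i+f_i+\varepsilon$ for $0\le i<p$, where $\varepsilon=\eta\xi$. Since the spacing exceeds $1$, we have $0\le f_0\le\dots\le f_{p-1}\le1$. The vector with coordinates

$$v_j(\varepsilon)=(-1)^j\prod_{i<j}(1-f_i-\varepsilon)\prod_{j\le i<p}(f_i+\varepsilon),\qquad0\le j\le p,$$

satisfies $(1-f_i-\varepsilon)v_i+(f_i+\varepsilon)v_{i+1}=0$. It therefore lies in the kernel of the sampling map.

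These $p+1$ polynomials are linearly independent. At $\varepsilon=-f_{p-1}$, all of them vanish except $v_p$, and $|v_p|\ge1$. Dividing the others by $f_{p-1}+\varepsilon$ gives the same system for $p-1$, so induction applies.

They thus form a basis of the polynomials of degree at most $p$. Hence $(v,v',\dots,v^{(p)})(\varepsilon)$ is invertible for every $\varepsilon$. By compactness in the $f_i$ and in $|\varepsilon|\le1$, this matrix and its inverse have bounded norm.

Let $g(\xi)$ have columns $\partial_\xi^i[v(\eta\xi)]$ for $0\le i\le p$. Then $g'=gL$ and $\|g^{\pm1}\|\le C\eta^{-p}$. The block sizes are bounded by Lemma 1. So the family is regular, with the blocks as chains and no exempt chain.

**Rounding.** We show that $Y'$ almost determines the remaining rounded outputs. Condition on $\tilde x$. Before rounding, such an output is

$$y=c_1+c_2u_1+c_3u_2+c_4u_1u_2$$

with integer coefficients. The coordinates $u_1,u_2$ within the cell are independent. Each has density at most $1/\eta$ on an interval of length $2\eta$.

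If $y$ is constant, it is an integer. Otherwise, by symmetry, assume $(c_2,c_4)\ne(0,0)$. The slope $a=c_2+c_4u_2$ has $|a|<\eta^2$ with probability at most $2\eta$. Given $u_2$ with $|a|\ge\eta^2$, the probability that $y$ is within $\eta^4$ of $\frac12+\mathbb Z$ is at most

$$(2|a|\eta+2)\,\frac{2\eta^4}{|a|\eta}\le8\eta.$$

The noise $\eta^5Z_j$ exceeds $\eta^4$ in absolute value with probability at most $\eta^2$. So $Q[Y'_j+\rho/2]=Y_j$ except with probability at most $11\eta$. Fano's inequality gives $H(Y_j\mid Y_j',T)\le Ck\eta$. Including the outputs set aside,

$$I(V;Y\mid T)\le I(V;Y'\mid T)+CNk\eta.\tag{15}$$

**Conclusion.** Equations (9), (13) and (15), with Lemma 1, give the upper bound in (1). Equations (9), (14) and (15) give (2) when $\Delta\ge\sqrt k/c_0$. For $0\le\Delta<\sqrt k/c_0$, (2) follows from (1) after enlarging $C$. This proves Bound 3, and hence Bound 4. ∎

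### D.4 Filtered downscaling

Take $\kappa=k^{-1/2}$. Apply the discrete Fourier transform separately to the even and odd pixels of one axis. Apart from at most four real dimensions, this splits $\mathbb R^n$ orthogonally into copies of $\mathbb C^2$. There is one copy for each conjugate pair of non-real $(n/2)$-th roots of unity $z$. On that copy, $H_t$ acts as the row vector $(\Phi_0,\Phi_1)$, where

$$\Phi_0(t,z)=\sum_i\phi_{2i}(t)z^i,\qquad\Phi_1(t,z)=\sum_i\phi_{2i+1}(t)z^i.$$

Put $D=\Phi_0\,\partial_t\Phi_1-\Phi_1\,\partial_t\Phi_0$. Choose an interior point $t^0$ with $(\phi_1/\phi_0)'(t^0)\ne0$. The polynomials $\Phi_0(t^0,\cdot)$ and $D(t^0,\cdot)$ both have nonzero constant terms.

Declare exempt the frequencies within $1/k$ of a root of either polynomial, together with the leftover real dimensions. This exempts $O(n/k+1)$ dimensions. At every other frequency, $|\Phi_0|,|D|\ge k^{-C}$ for $|t-t^0|\le\eta$.

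At such a frequency put $\zeta=\Phi_1/\Phi_0$, so that $\partial_t\zeta=D/\Phi_0^2$. Then $\zeta$, its first three derivatives in $t$, and $1/\partial_t\zeta$ are bounded by $k^C$. With $t=t^0+\eta\xi$, define

$$g(\xi)=\begin{pmatrix}\zeta&\eta\,\partial_t\zeta\\-1&0\end{pmatrix}.$$

Its first column lies in the kernel of $H_t$. Taking $E_0$ and $E_1$ to be the two copies of $\mathbb C$, we have $g'=g(L+U)$ with

$$U=\operatorname{diag}\big(0,\ \eta\,\partial_t^2\zeta/\partial_t\zeta\big).$$

For large $k$, $\|U\|,\|U'\|\le1$ and $\|g^{\pm1}\|\le\eta^{-2}$. The family is therefore regular, with ratio $1/2$ outside the exempt dimensions. By (13),

$$I(V;Y'\mid T)\le N(k/4-b)_++CN\sqrt k+Ckn.$$

Finally, add back to $Y'_j$ the known contribution of $\frac\rho2\mathbf 1$ and round. The result differs from $Y_j$ by an integer with bounded second moment, so $H(Y\mid Y',T)\le CN$. Equation (9) now gives the upper bound in Bound 5. ∎
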